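\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cM}{\widehat{\mathcal{M}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}

\title[Likelihood Ideals of Toric and Hierarchical Models]{Likelihood Ideals of Toric and Hierarchical Statistical Models}
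\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood correspondence of a statistical model pairs data with the critical points of their likelihood function. For toric models its ideal is known as a saturation. For every toric model with positive scaling coefficients, we obtain a Gr\"obner basis of this ideal without saturating, by polarizing one suitable Gr\"obner basis of the model. We then prove that the likelihood ideal of a hierarchical log--linear model is generated by quadrics if and only if the model is the graphical model of a graph with no induced path or cycle on four vertices. In that case explicit $2\times2$ minors generate the ideal, and the quotient is Koszul and Cohen--Macaulay. Every other hierarchical model needs, even set-theoretically, an equation whose degree exceeds the smallest number of levels of its variables. For one tree on seven vertices, the degree needed can be exponential in the numbers of levels.
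\end{abstract}

\maketitle

\section{Introduction}

Suppose that an experiment with outcomes $0,\dots,n$ is repeated several times, and let $u_i$ count how often outcome $i$ is seen. A \emph{discrete statistical model} confines the unknown distribution $p=(p_0,\dots,p_n)$ to an algebraic subset of the probability simplex. Maximum likelihood estimation (MLE) asks for the point of the model under which $u$ is most probable. In likelihood geometry \cite{HKS,HS}, the model is replaced by an irreducible complex variety $\M\subseteq\PP^n_p$, and one studies all critical points on $\M$ of
\[
\ell_u(p)=\frac{p_0^{u_0}\cdots p_n^{u_n}}{p_+^{u_+}},\qquad p_+=\sum_i p_i,\quad u_+=\sum_i u_i .
\]
As $u$ moves through the data space $\PP^n_u$, these points sweep out the \emph{likelihood correspondence} $\LL_\M\subseteq\PP^n_p\times\PP^n_u$. Its prime ideal, the \emph{likelihood ideal}, holds every algebraic relation between data and estimates.

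Few likelihood ideals are known explicitly. For a toric model with matrix $A$, Huh and Sturmfels described $\LL_\M$ on an open set by the $2\times2$ minors of $(Au\ \ Ap)$ \cite{HS}. Barnhill, Cobb and Faust showed that the likelihood ideal is obtained from these minors and the ideal of $\M$ by saturating with $p_0\cdots p_np_+$ \cite[Theorem 3.1]{BCF}; this method is implemented in \cite{BCF2}. They also gave a Gr\"obner basis of $2\times 2$ minors for complete and joint independence models \cite[Theorem 3.2, Corollary 3.5]{BCF}, and treated the binary chain on three vertices by computer. Later work concerns a parametric version of the correspondence. Its coordinate ring is the Rees algebra of a module \cite{KKMSW}, and its ideal is determinantal when the parametrizing hypersurfaces have strict normal crossings \cite{KSSW}. These results do not give equations of $\LL_\M$ for a general toric model, and they leave open how far the description by $2\times2$ minors extends.

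In this paper we address both points. For every toric model with positive scaling coefficients, Theorem \ref{thm:toric} writes down a Gr\"obner basis of the likelihood ideal from one Gr\"obner basis of the model, taken in coordinates adapted to the sufficient statistics. No saturation and no computation in the data variables is required. Corollary \ref{cor:toric} says exactly when the saturation in \cite{BCF} is redundant. It also answers, for these models, the question of Huh and Sturmfels \cite{HS} of when $\LL_\M$ is a complete intersection.

For hierarchical log--linear models we find the exact range of the description by minors. Theorem \ref{thm:forest} gives explicit $2\times2$ minors that generate the likelihood ideal for every graph with no induced path or cycle on four vertices, with any numbers of levels. It also shows that the quotient is Koszul and Cohen--Macaulay. This class contains the independence models, all models given by one saturated conditional independence statement, and all naive Bayes models with observed class variable. Theorem \ref{thm:lower} shows that no other hierarchical model has a likelihood correspondence cut out by quadrics, even as a set. It also exhibits a tree on seven vertices, with at most $3d-1$ levels per variable, that needs an equation of degree at least $2^d$. This happens although tree models have quadratic Gr\"obner bases and ML degree one \cite{GMS}.

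Theorem \ref{thm:toric} adapts a construction of Herzog, Popescu and Trung for the Rees algebra of a maximal ideal \cite{HPT}, together with the classical principle that a standard basis yields the equations of a blowup. The homological arguments use methods from \cite{CHTV,Blum,GW}. We do not claim that the minors in Theorem \ref{thm:forest} form a Gr\"obner basis (see Example \ref{ex:star}), or that the bounds in Theorem \ref{thm:lower} are attained.

\subsection*{Outline} In \S\ref{sec:background} we introduce the models and collect the facts that we use. In \S\ref{sec:main} we prove the main results, and in \S\ref{sec:examples} we apply them to examples.

\section{Background and Notation}\label{sec:background}

\subsection{Likelihood Geometry}
Let $\mathcal H=V(p_0\cdots p_np_+)$, and let $\M\subseteq\PP^n_p$ be an irreducible variety not contained in $\mathcal H$.

\begin{defn}
The \emph{likelihood correspondence} $\LL_\M$ is the Zariski closure of the set of pairs $(p,u)$ such that $p\in\M_{\mathrm{reg}}\setminus\mathcal H$ is a critical point of $\log\ell_u$ on $\M$. The \emph{likelihood ideal} $I(\LL_\M)\subseteq\CC[p,u]$ is its vanishing ideal.
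\end{defn}

The variety $\LL_\M$ is irreducible of dimension $n$ and projects onto $\M$ \cite{HS}. The \emph{ML degree} is the number of its points over a general $u$. A \emph{system of equations} for $\LL_\M$ is a set of bihomogeneous polynomials whose zero set in $\PP^n_p\times\PP^n_u$ is $\LL_\M$. We write $I_2(N)$ for the ideal of $2\times2$ minors of a matrix $N$.

\subsection{Toric Models and Sufficient Statistics}
Let $A$ be an integer matrix of rank $e+1$, with columns $A_0,\dots,A_n$ and with $(1,\dots,1)$ in its row span. Let $c_0,\dots,c_n$ be positive real numbers. The \emph{toric model} $\M$ is the projective variety of dimension $e$ whose affine cone $\cM$ is the closure of the set of points $(c_0\theta^{A_0},\dots,c_n\theta^{A_n})$, where $\theta$ ranges over a complex torus. All toric models below are of this form. We write $I_\M$ for the ideal of $\M$ and put $R=\CC[p]/I_\M$.

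Let $V$ be the span of the entries of $Ap$; it contains $p_+$. Choose a basis $x_0,\dots,x_e$ of $V$, and extend it by $y_1,\dots,y_{n-e}$ to a basis of all linear forms in $p$. Let $z_i$ and $w_j$ be the forms $x_i$ and $y_j$ evaluated at $u$. The $z_i$ are the \emph{sufficient statistics}. If $M$ is the matrix with columns $u$ and $p$, then
\[
I_2(AM)=\langle x_iz_j-x_jz_i : i<j\rangle .
\]

Let $J=\langle x_0,\dots,x_e\rangle\subseteq R$, and let $\RR=R[Jt]\subseteq R[t]$ be its Rees algebra. Put $T=\CC[p,z]$, and let $K$ be the kernel of the surjection $T\to\RR$ that fixes $p$ and sends $z_i$ to $x_it$. These rings are bigraded by degree in $p$ and degree in $u$. Write $\pi\colon\CC[p,u]\to\CC[p]$ for the substitution $u=p$. A bihomogeneous $F\in T$ lies in $K$ if and only if $\pi(F)\in I_\M$. The next lemma is an algebraic form of Birch's theorem; compare \cite{HS,BCF,KKMSW}.

\begin{lemma}\label{lem:rees}
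Let $\M$ be a toric model.
\begin{enumerate}
\item[(a)] The forms $x_0,\dots,x_e$ are algebraically independent in $R$.
\item[(b)] If $p\in\M$ and $Au\in\CC\cdot Ap$, then $(p,u)\in\LL_\M$.
\item[(c)] The likelihood ideal is generated by $K$. Hence $\CC[p,u]/I(\LL_\M)=\RR[w_1,\dots,w_{n-e}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $\theta=(1,\dots,1)$, the Jacobian of $\theta\mapsto A(c_i\theta^{A_i})_i$ is $A\operatorname{diag}(c)A^{\mathsf T}$. It has rank $e+1$ because $c$ is positive, which proves (a).

A point $p\in\cM$ off $\mathcal H$ lies in the dense torus orbit, and the rows of $A\operatorname{diag}(p)$ span the tangent space there. So $p$ is critical if and only if $Au=(u_+/p_+)Ap$. Since $u_+$ is a linear function of $Au$, this is equivalent to $Au\in\CC\cdot Ap$. The affine cone over $\LL_\M$ is therefore the closure of
\[
\{(p,\ tp+k) : p\in\cM,\ t\in\CC,\ k\in\ker A\}.
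\]
This gives (b). On this set $z=tx$ and $w$ is arbitrary, which gives (c).
\end{proof}

We say that $\M$ has a \emph{rational estimate} if every $p_i$ is a rational function of $x_0,\dots,x_e$ on $\cM$.

Let $B$ be an integer matrix with $(1,\dots,1)$ in its row span. A \emph{circuit} of $B$ is a nonzero vector $\gamma\in\ker B$ with coprime integer entries, such that every vector of $\ker B$ supported in the support $Z$ of $\gamma$ is a multiple of $\gamma$. Write $\gamma=\gamma^+-\gamma^-$ for its positive and negative parts. Its \emph{degree} is $D=\frac12\sum_\sigma|\gamma_\sigma|$. The toric ideal of the columns in $Z$ is generated by $q^{\gamma^+}-q^{\gamma^-}$. So for any nonzero constants $\kappa_\sigma$, the points $(\kappa_\sigma\theta^{B_\sigma})_{\sigma\in Z}$ are dense in an irreducible hypersurface of degree $D$ in $\PP^{|Z|-1}$.

\subsection{Log--linear and Undirected Graphical Models}
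Let $X_1,\dots,X_m$ be random variables, where $X_v$ has the levels $[d_v]=\{1,\dots,d_v\}$ and $d_v\ge2$. For $C\subseteq[m]$ put $\X_C=\prod_{v\in C}[d_v]$. We regard $p$ and $u$ as tables indexed by the states $s\in\X_{[m]}$. The \emph{margin} $p_C(s)$ is the sum of $p_{s'}$ over all $s'$ that agree with $s$ on $C$.

Let $\Delta$ be a simplicial complex on $[m]$ that contains every singleton. Its \emph{hierarchical model} is the toric model with $c=(1,\dots,1)$ for which $Ap$ lists the margins on the facets of $\Delta$. Thus $\cM$ is the closure of the set of tables $s\mapsto\prod_{C\in\Delta}\psi_C(s_C)$, with arbitrary complex functions $\psi_C$. The \emph{graphical model} of a graph $\G$ is the case in which $\Delta$ consists of the complete vertex sets of $\G$.

If $\G$ is chordal, then on $\cM$ we have
\begin{equation}\label{eq:mle}
p_s=\prod_{C}p_C(s)\Big/\prod_{S}p_S(s)
\end{equation}
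\cite[Chapter 4]{Lau}. Here $C$ runs over the maximal cliques and $S$ over the separators of a junction tree, with multiplicity and possibly empty. All these sets are complete. In particular $\M$ has a rational estimate.

\subsection{Forest Models}
A rooted forest $\Phi$ on $[m]$ determines the graph in which each vertex is adjacent to all of its ancestors. By a theorem of Wolk \cite{Wolk}, the graphs that arise are exactly those with no induced path or cycle on four vertices. They are often called \emph{trivially perfect}, and they are chordal. We call the graphical model $\M_\Phi$ of such a graph a \emph{forest model}. Its facets are the paths in $\Phi$ from a root to a leaf. The empty forest gives the point $\PP^0$.

Forest models are built by two operations that make sense for all toric models. The \emph{join} of $\M_1,\dots,\M_k$ is the toric model with cone $\cM_1\times\dots\times\cM_k$ and with block diagonal matrix $A$. The \emph{product} of $\M'$ and $\M''$ consists of the tables $p_{ij}=p'_ip''_j$. Its sufficient statistics are spanned by those of $\M'$ evaluated at $u'_i=u_{i+}$ and those of $\M''$ evaluated at $u''_j=u_{+j}$.

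\begin{lemma}\label{lem:build}
If $\Phi$ is a tree with root $\rho$, then $\M_\Phi$ is the join of $d_\rho$ copies of $\M_{\Phi-\rho}$. If $\Phi=\Phi'\sqcup\Phi''$, then $\M_\Phi$ is the product of $\M_{\Phi'}$ and $\M_{\Phi''}$. The coordinate ring of every forest model is Cohen--Macaulay.
\end{lemma}

\begin{proof}
In the first case every facet contains $\rho$, so $A$ has one block for each level of $X_\rho$. In the second case the facets are those of $\Phi'$ together with those of $\Phi''$. Hence $R$ is obtained from a polynomial ring in one variable by tensor and Segre products. These preserve normality, and normal toric rings are Cohen--Macaulay \cite{Hoc}.
\end{proof}

\subsection{Koszul and Cohen--Macaulay Algebras}
A standard graded algebra $E$ is \emph{Koszul} if $\CC$ has a linear free resolution over $E$. Such an algebra is defined by forms of degree at most two. For bigraded algebras we use the total degree. We need the following facts.
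\begin{enumerate}
\item[(F1)] A tensor product of Koszul algebras is Koszul \cite{BF}.
\item[(F2)] If $E$ is Koszul and $\mathfrak a$ is an ideal generated by linear forms with a linear resolution over $E$, then $E/\mathfrak a$ is Koszul \cite[Theorem 3.2]{CDR}. This applies when $\mathfrak a$ is generated by one linear nonzerodivisor.
\item[(F3)] If $E$ is Koszul and $E\to E/\mathfrak a$ has a section as a map of graded algebras, then $\mathfrak a$ has a linear resolution over $E$ \cite[Proposition 1.4]{OHH}.
\item[(F4)] If $E$ has a multiplicative filtration by graded ideals, finite in each degree, whose associated graded algebra is Koszul, then $E$ is Koszul. This follows from the spectral sequence of the filtered bar complex.
\item[(F5)] Let $R$ be a graded Cohen--Macaulay domain and $J$ a nonzero proper graded ideal. Then $R[Jt]$ is Cohen--Macaulay if and only if $\gr_JR=\bigoplus_kJ^k/J^{k+1}$ is Cohen--Macaulay and its top local cohomology at the maximal graded ideal lives in degrees $k<0$ \cite{Hun,TI}.
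\end{enumerate}

For standard bigraded algebras $E'$ and $E''$, define the standard bigraded algebra $E'\circ E''$ by
\[
(E'\circ E'')_{(a,b)}=\bigoplus_{b'+b''=b}E'_{(a,b')}\otimes E''_{(a,b'')} .
\]
It is a Segre product in the first degree and a tensor product in the second.

\section{Computing the Likelihood Ideal}\label{sec:main}

We begin with all toric models (Theorem \ref{thm:toric}). We then give closed formulas for forest models (Theorem \ref{thm:forest}), and lower bounds for all other hierarchical models (Theorem \ref{thm:lower}).

Call a term order $<$ on $\CC[p]=\CC[x,y]$ \emph{adapted} if, of two monomials of equal degree, the one of smaller degree in $x$ is the larger. For example, compare total degree, then degree in $y$, and then break ties lexicographically. For a nonzero form $g$, let $\ord(g)$ be the least degree in $x$ of a term of $g$. This is the order of vanishing of $g$ along $\ker A$, and it equals the degree in $x$ of $\ini_<(g)$.

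For a monomial $\mu=x_{i_1}\cdots x_{i_r}y^\beta$ with $i_1\le\dots\le i_r$, and for $0\le k\le r$, put
\[
\mu^{[k]}=z_{i_1}\cdots z_{i_k}\,x_{i_{k+1}}\cdots x_{i_r}\,y^\beta .
\]
Extending linearly defines the \emph{polarization} $g^{[k]}$ for $0\le k\le\ord(g)$. Define a term order $\prec$ on $\CC[p,u]=\CC[x,y,z,w]$ by first comparing images under $\pi$ by $<$. Ties are broken by a lexicographic order whose largest variables are $x_0>\dots>x_e$.

\begin{theorem}\label{thm:toric}
Let $\M$ be a toric model with positive scaling coefficients. Let $G$ be a homogeneous Gr\"obner basis of $I_\M$ for an adapted term order. Then
\[
\{x_iz_j-x_jz_i : i<j\}\ \cup\ \{g^{[k]} : g\in G,\ 0\le k\le\ord(g)\}
\]
is a Gr\"obner basis of the likelihood ideal with respect to $\prec$. It is reduced if $G$ is reduced.
\end{theorem}

\begin{proof}
The listed polynomials are bihomogeneous, and $\pi$ sends them to $0$ or to an element of $G$. So they lie in $K$. Their initial monomials are $x_iz_j$ with $i<j$, and $\ini_<(g)^{[k]}$. By Lemma \ref{lem:rees}, it suffices to show that they are a Gr\"obner basis of $K$.

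Call a monomial of $T$ \emph{sorted} if no $x_iz_j$ with $i<j$ divides it. The sorted monomials are exactly the monomials $\mu^{[k]}$, and a divisor of a sorted monomial is sorted.

Divide a bihomogeneous element of $K$ by the listed polynomials, and suppose that the remainder $F$ is not zero. Let $k$ be its degree in $z$. All terms of $F$ are sorted, so $F=f^{[k]}$, where $f=\pi(F)$ is a nonzero element of $I_\M$. Choose $g\in G$ such that $\ini_<(g)$ divides $\ini_<(f)$. The monomial $\ini_<(f)^{[k]}$ occurs in $F$, and it has a divisor that $\pi$ maps to $\ini_<(g)$. This divisor is sorted, so it equals $\ini_<(g)^{[l]}$ for some $l\le\ord(g)$. This is impossible for a remainder. Hence $F=0$.

Now let $G$ be reduced. Each $\ini_<(g)$ involves some $y_j$, since otherwise $g\in\CC[x]$, contrary to Lemma \ref{lem:rees}(a). So no $\ini_<(g)^{[k]}$ divides a term of a minor. The terms of the polarizations are sorted, as are the trailing terms of the minors. Finally, suppose that $\ini_<(g')^{[l]}$ divides a term $\mu^{[k]}$ of $g^{[k]}$. Then $\ini_<(g')$ divides $\mu$, which forces $g'=g$, $\mu=\ini_<(g)$ and $l=k$.
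\end{proof}

\begin{corollary}\label{cor:toric}
Let $\M$ be a toric model with positive scaling coefficients and of dimension $e\geq1$. Put $I_0=I_\M+I_2(AM)$.
\begin{enumerate}
\item[(a)] $I(\LL_\M)=I_0:p_+^\infty$.
\item[(b)] $I(\LL_\M)=I_0$ if and only if $R$ is Cohen--Macaulay and $\M\cap\PP(\ker A)=\emptyset$.
\item[(c)] $I(\LL_\M)$ is a complete intersection if and only if $e=1$, the ideal $I_\M$ is a complete intersection, and $\M\cap\PP(\ker A)=\emptyset$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Modulo $I_2(AM)$ we have $p_+z_i\equiv u_+x_i$, and hence $p_+^kg^{[k]}\equiv u_+^kg$. This gives one inclusion. The other holds because $I(\LL_\M)$ is a prime that contains $I_0$ and not $p_+$.

(b) Since $\dim R=e+1$, the condition on the right says that $x_0,\dots,x_e$ is a regular sequence on $R$. In that case the minors define the Rees algebra over $R$ \cite[\S5.5]{SH}. Conversely, equality in degree one in $z$ says that the first Koszul homology of $x_0,\dots,x_e$ vanishes, so the sequence is regular.

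(c) If the conditions hold, then $I(\LL_\M)=I_0$ by (b), and $I_0$ has $(n-1)+1$ generators. Conversely, suppose that $K$ has $n$ generators, which we may take to be bihomogeneous. Those of degree zero in $z$ generate $I_\M$, so there are at least $n-e$ of them. Those of degree one generate the module of syzygies of $x_0,\dots,x_e$ over $R$. This module has rank $e$, so there are at least $e$ of them. Both counts must be exact. Thus $I_\M$ is a complete intersection, and there is a graded exact sequence
\[
0\to R^e\xrightarrow{\ \phi\ }R^{e+1}\to J\to0 .
\]
By the Hilbert--Burch theorem \cite[Theorem 20.15]{Eis}, the $x_i$ are a common multiple $a$ of the signed maximal minors of $\phi$, and these minors generate an ideal of depth two. The entries of $\phi$ have positive degree by Lemma \ref{lem:rees}(a). Since the $x_i$ are linear, $e=1$ and $a$ is a constant. So $J$ has height $2=\dim R$, that is, $\M\cap\PP(\ker A)=\emptyset$.
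\end{proof}

By \cite{ABB}, the condition $\M\cap\PP(\ker A)=\emptyset$ holds exactly when the ML degree of $\M$ equals its degree.

For forest models no Gr\"obner computation is needed. Let $v$ be a vertex of a rooted forest $\Phi$. Let $\an(v)$ be its set of proper ancestors, and let $\de(v)$ consist of $v$ and its descendants. Fix $s\in\X_{\an(v)}$. Let $P_{v,s}=(p_{s,\alpha,\beta})$ be the matrix whose rows are indexed by $\alpha\in\X_{\de(v)}$ and whose columns are indexed by the states $\beta$ of all remaining variables. Let $\bar u_{v,s}$ be the column with entries $\sum_\beta u_{s,\alpha,\beta}$. Let $A_v$ be the matrix of the forest model on the subtree $\de(v)$. Put
\[
M_{v,s}=A_v\cdot\begin{pmatrix}P_{v,s}&\bar u_{v,s}\end{pmatrix}.
\]
The entries in the last column of $M_{v,s}$ are margins of $u$ on facets, so $M_{v,s}$ has entries in $T$.

\begin{theorem}\label{thm:forest}
For every rooted forest $\Phi$ and all numbers of levels, the likelihood ideal of $\M_\Phi$ is
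\[
\sum_{v\in\Phi}\ \sum_{s\in\X_{\an(v)}}\big(I_2(P_{v,s})+I_2(M_{v,s})\big).
\]
The quotient of $\CC[p,u]$ by this ideal is Koszul and Cohen--Macaulay.
\end{theorem}

\begin{example}
If $\Phi$ is a disjoint union of paths, each rooted at one end, then $\M_\Phi$ is a joint independence model. The matrices at the roots are those of \cite[Theorem 3.2, Corollary 3.5]{BCF}, and the others are submatrices of them.

If $\Phi$ has root $2$ with children $1$ and $3$, then $\M_\Phi$ says that $X_1$ and $X_3$ are independent given $X_2$. The root contributes $(Ap\ \ Au)$. For binary variables, each level $j$ of $X_2$ contributes
\[
M_{1,j}=\begin{pmatrix}p_{1j1}&p_{1j2}&u_{1j+}\\p_{2j1}&p_{2j2}&u_{2j+}\end{pmatrix},\qquad
M_{3,j}=\begin{pmatrix}p_{1j1}&p_{2j1}&u_{+j1}\\p_{1j2}&p_{2j2}&u_{+j2}\end{pmatrix}.
\]
This is the ideal found by computer in \cite[\S4]{BCF}.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
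Let $Q\subseteq T$ be the ideal generated by the minors. By Lemma \ref{lem:rees}, we must show that $Q=K$ and that $\RR$ is Koszul and Cohen--Macaulay.

Every facet either lies in $\an(v)\cup\de(v)$ or is disjoint from $\de(v)$. So $P_{v,s}$ has rank at most one on $\cM$. The rows and columns of $\pi(M_{v,s})$ are linear combinations of those of $P_{v,s}$, so it too has rank at most one on $\cM$. Thus $Q\subseteq K$.

For the rest we use induction on the number of vertices, together with Lemmas \ref{lem:join} and \ref{lem:product} below. For the empty forest, $K=0$ and $\RR=T$.

Suppose that $\Phi$ is a tree with root $\rho$. By Lemma \ref{lem:build}, $\M_\Phi$ is a join of copies of $\M_{\Phi-\rho}$, whose coordinate ring is Cohen--Macaulay. The matrix $M_{\rho,\emptyset}$ is $(Ap\ \ Au)$. For $v\neq\rho$, the matrices $P_{v,s}$ and $M_{v,s}$ with $s_\rho=j$ are those of the $j$th copy. All claims now follow from Lemma \ref{lem:join}.

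Otherwise write $\Phi=\Phi'\sqcup\Phi''$, where $\Phi'$ is a tree with root $\rho$. Then $\M_\Phi$ is a product of two models with rational estimates. By Lemma \ref{lem:product}, $\RR$ is Koszul and Cohen--Macaulay, and $K$ is generated by $I_2(P_{\rho,\emptyset})$ and the lifts of the minors for $\Phi'$ and $\Phi''$.

Let $v\in\Phi'$. A minor of $P'_{v,s}$ in columns $\beta_1,\beta_2$ lifts to minors of $P_{v,s}$ in columns $(\beta_1,j_1),(\beta_2,j_2)$. A minor of $M'_{v,s}$ that avoids the last column lies in $I_2(P'_{v,s})$ and can be omitted. A minor of $M'_{v,s}$ in column $\beta$ and the last column lifts to minors of $M_{v,s}$ in column $(\beta,j)$ and the last column. The same holds for $v\in\Phi''$. Hence $K\subseteq Q$.
\end{proof}

Both lemmas use the following one. Its proof follows the method of \cite{CHTV,Blum} for diagonal subalgebras.

\begin{lemma}\label{lem:circ}
If $E'$ and $E''$ are standard bigraded Koszul algebras, then $E'\circ E''$ is Koszul.
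\end{lemma}

\begin{proof}
The algebra $B=E'\otimes E''$ is Koszul by (F1). Grade it by giving $E'_{(a',b')}\otimes E''_{(a'',b'')}$ the degree $(a',a'',b'+b'')$. For a graded $B$-module $N$ and $k\in\mathbb Z$, put
\[
N\wt k=\bigoplus_{a'-a''=k}N_{(a',a'',b)},\qquad\text{graded by }\min(a',a'')+b .
\]
This is an exact functor to graded modules over $E=B\wt0=E'\circ E''$. For $k\ge0$ and $\alpha=(\alpha',\alpha'',\beta)\in\mathbb N^3$, comparing degrees gives
\begin{equation}\label{eq:shift}
B(-\alpha)\wt k\cong B\wt{k-\alpha'+\alpha''}(-l),\qquad l=\max(\alpha'-k,\alpha'')+\beta .
\end{equation}
Let $t_i(N)$ be the top degree of $\operatorname{Tor}^E_i(N,\CC)$. For an exact sequence $\cdots\to N_1\to N_0\to N\to0$ we have $t_i(N)\le\max_{0\le j\le i}t_{i-j}(N_j)$ \cite[Lemma 2.9]{CDR}.

We claim that $t_i(B\wt k)\le i$ for all $i$ and $k$. We use induction on $i$ and, for fixed $i$, on $|k|$. The module $B\wt0$ is free. By symmetry assume $k\ge1$. Let $\mathfrak n$ be the ideal generated by $B_{(1,0,0)}$, so that $B\wt k=\mathfrak n\wt k$. The subalgebra with $a'=0$ maps isomorphically onto $B/\mathfrak n$, so $\mathfrak n$ has a linear resolution $F_\bullet$ by (F3). Thus $F_j$ is a sum of modules $B(-\alpha)$ with $\alpha'\ge1$ and $\alpha'+\alpha''+\beta=j+1$.

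By \eqref{eq:shift}, $F_0\wt k$ is a sum of copies of $B\wt{k-1}$. For $j\ge1$, $F_j\wt k$ is a sum of modules $B\wt{k'}(-l)$ with $l\le(\alpha'-1)+\alpha''+\beta=j$. The induction hypotheses give $t_{i-j}(F_j\wt k)\le i$ for $0\le j\le i$, which proves the claim.

Finally apply $(-)\wt0$ to the linear resolution of $\CC$ over $B$. By \eqref{eq:shift}, its $j$th term becomes a sum of modules $B\wt{k'}(-l)$ with $l\le j$. By the claim, $t_i(\CC)\le i$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:join}
Let $\M$ be the join of toric models $\M_1,\dots,\M_k$. Then $K=I_2(AM)+\sum_jK_jT$. If every $\RR_j$ is Koszul, then so is $\RR$. If every $R_j$ and every $\RR_j$ is Cohen--Macaulay, then so is $\RR$.
\end{lemma}

\begin{proof}
Take the coordinates $x$ and $y$ of $\M$ to be the unions of those of the $\M_j$. An adapted term order restricts to an adapted order on each block. The ideals $I_{\M_j}$ involve disjoint variables and generate $I_\M$, so the union of their Gr\"obner bases is a Gr\"obner basis of $I_\M$. Polarizations of elements of $I_{\M_j}$ lie in $K_j\subseteq K$. The formula for $K$ now follows from Theorem \ref{thm:toric}.

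We have $R=\bigotimes_jR_j$ and $J=\sum_jJ_jR$, and therefore
\[
\gr_JR=\bigotimes_j\gr_{J_j}R_j .
\]
By the K\"unneth formula, the two conditions in (F5) pass from the factors to this tensor product. This proves the Cohen--Macaulay statement.

Suppose that $\RR_j$ is Koszul. The ideal $\bigoplus_{b\ge1}J_j^bt^b$ is the kernel of the retraction onto $R_j$, so it has a linear resolution by (F3). Division by $t$ maps it isomorphically onto $J_j\RR_j$ and preserves total degree. Hence $\gr_{J_j}R_j=\RR_j/J_j\RR_j$ is Koszul by (F2). If this holds for all $j$, then $\gr_JR$ is Koszul by (F1).

Give the part of $J^l/J^{l+1}$ of degree $l+l'$ the bidegree $(l,l')$; this makes $\gr_JR$ standard bigraded. Filter $\RR$ by the ideals $\RR\cap J^lR[t]$. The associated graded algebra is
\[
\bigoplus_{l\ge0}\ \bigoplus_{0\le b\le l}(J^l/J^{l+1})\,t^b\ \cong\ (\gr_JR)\circ\CC[\tau_0,\tau_1],
\]
where $\tau_0,\tau_1$ have bidegree $(1,0)$ and $t^b$ corresponds to $\tau_0^{l-b}\tau_1^b$. It is Koszul by Lemma \ref{lem:circ}. So $\RR$ is Koszul by (F4).
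\end{proof}

Now let $\M$ be the product of $\M'$ and $\M''$, and let $F\in K'$ be bihomogeneous of degree $a$ in $p'$. A \emph{lift} of $F$ is obtained by choosing indices $j_1,\dots,j_a$, replacing each monomial $p'_{i_1}\cdots p'_{i_a}$ by $p_{i_1j_1}\cdots p_{i_aj_a}$, and setting $u'_i=u_{i+}$. Modulo the $2\times 2$ minors of $(p_{ij})$, the order of the factors does not matter. Lifts from $K''$ are defined symmetrically.

\begin{lemma}\label{lem:product}
Let $\M$ be the product of toric models $\M'$ and $\M''$. Then $K$ is generated by the $2\times2$ minors of $(p_{ij})$ and the lifts of bihomogeneous generators of $K'$ and $K''$. If $\RR'$ and $\RR''$ are Koszul, then so is $\RR$. If $\RR'$ and $\RR''$ are Cohen--Macaulay and both models have rational estimates, then $\RR$ is Cohen--Macaulay.
\end{lemma}

\begin{proof}
Put $E=\RR'\circ\RR''$. We first show that
\begin{equation}\label{eq:prod}
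\RR\cong E/\langle u'_+-u''_+\rangle .
\end{equation}
Each graded piece of $R'$ embeds in $S'=R'/\langle p'_+-1\rangle$. Let $W'$ be the image of $R'_1$, and identify $V'$ with its image, which contains $1$. Then $\RR'_{(a,b)}$ is identified with the subspace $W'^aV'^b$ of $S'$, and multiplication by $u'_+$ becomes the inclusion $W'^aV'^b\subseteq W'^aV'^{b+1}$. Do the same for $\M''$. Since $R_l=R'_l\otimes R''_l$ for all $l$, we obtain inside $S'\otimes S''$
\[
\RR_{(a,b)}=(W'\otimes W'')^a(V'\otimes1+1\otimes V'')^b=\sum_{b'+b''=b}W'^aV'^{b'}\otimes W''^aV''^{b''} .
\]
The natural map from the direct sum to the sum is a surjection of algebras $E\to\RR$, and it kills $u'_+-u''_+$.

Fix $a$, and choose subspaces $N'_i$ with $W'^aV'^b=\bigoplus_{i\le b}N'_i$ for all $b$. Choose $N''_j$ likewise. Then $E_{(a,b)}$ has one copy of $N'_i\otimes N''_j$ for each $b'$ with $i\le b'\le b-j$, and the map adds these copies. So its kernel is spanned by differences of equal elements in consecutive copies. These differences are multiples of $u'_+-u''_+$, which proves \eqref{eq:prod}.

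The algebra $T'\circ T''$ is $\CC[p_{ij},z',z'']$ modulo the $2\times2$ minors of $(p_{ij})$. The kernel of $T'\circ T''\to E$ is generated by the elements $F\otimes\mu$ and their symmetric counterparts. Here $F$ is a generator of $K'$ of some degree $a$ in $p'$, and $\mu$ is a monomial of degree $a$ in $p''$. The surjection $\CC[p_{ij},z',z'']\to T$ kills $u'_+-u''_+$ and takes these elements to the lifts. With \eqref{eq:prod}, this gives the generators of $K$.

The algebra $E$ is a subring of the domain $B=\RR'\otimes\RR''$, so $u'_+-u''_+$ is a linear nonzerodivisor. The Koszul statement follows from Lemma \ref{lem:circ} and (F2). For the last statement it suffices to show that $E$ is Cohen--Macaulay. We adapt the computation for Segre products in \cite{GW}. Write $\mathfrak m'$, $\mathfrak m_E$ and $\mathfrak m_B$ for the maximal graded ideals of $\RR'$, $E$ and $B$.

We claim that $H^\bullet_{\mathfrak m'}(\RR')$ lives in negative degrees in $p'$. Since $\M'$ has a rational estimate, $p'_i=\varphi_i(x')$ for rational functions $\varphi_i$, homogeneous of degree one. Thus $p'_i=t^{-1}\varphi_i(z')$. Inverting the nonzero elements of $\CC[z']$ therefore turns $\RR'$ into the polynomial ring $\CC(z')[t^{-1}]$, where $t^{-1}$ has degree one in $p'$. The graded canonical module of $\RR'$ is an Ext module over $T'$, so it localizes to the canonical module of $\CC(z')[t^{-1}]$, which is generated in degree one. It is torsion-free, so it lives in positive degrees in $p'$. As $\RR'$ is Cohen--Macaulay, local duality proves the claim.

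Consider the ideals $\mathfrak b'=\langle p',z',z''\rangle$ and $\mathfrak b''=\langle p'',z',z''\rangle$ of $B$. Their sum is $\mathfrak m_B$, and their intersection has the same radical as $\mathfrak m_EB$. By the K\"unneth formula,
\[
H^\bullet_{\mathfrak b'}(B)=H^\bullet_{\mathfrak m'}(\RR')\otimes H^\bullet_{\langle z''\rangle}(\RR'').
\]
The first factor lives in negative degrees in $p'$, and the second in nonnegative degrees in $p''$. So $H^\bullet_{\mathfrak b'}(B)\wt0=0$, in the notation of Lemma \ref{lem:circ}. The same holds for $\mathfrak b''$. The Mayer--Vietoris sequence gives
\[
H^i_{\mathfrak m_E}(E)=H^i_{\mathfrak b'\cap\mathfrak b''}(B)\wt0\cong H^{i+1}_{\mathfrak m_B}(B)\wt0 .
\]
Since $B$ is Cohen--Macaulay, this is nonzero for only one $i$. Hence $E$ is Cohen--Macaulay.
\end{proof}

The next theorem shows that the description by quadrics stops at forest models.

\begin{theorem}\label{thm:lower}
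\leavevmode
\begin{enumerate}
\item[(a)] Let $\M$ be a hierarchical model that is not a forest model, and let $\delta=\min_vd_v$. Every system of equations for $\LL_\M$ contains a polynomial of total degree at least $\delta+1$.
\item[(b)] Let $\M$ be the graphical model of the tree with edges $\{0,i\}$ and $\{i,i'\}$ for $i=1,2,3$. Let $d\ge2$, and take $d_0=3d-1$, $d_i=d$ and $d_{i'}=2$. Every system of equations for $\LL_\M$ contains a polynomial of total degree at least $2^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the bounds come from one observation.

\smallskip
$(\ast)$ \emph{Let $\Lambda\subseteq\PP^n_p$ be a linear subspace and let $u^*\in\PP^n_u$. Suppose that the set of $p\in\Lambda$ with $(p,u^*)\in\LL_\M$ is a proper subset of $\Lambda$ and contains an irreducible hypersurface of $\Lambda$ of degree $D$. Then every system of equations for $\LL_\M$ contains a polynomial $F$ of degree at least $D$ in $p$. If $\Lambda\subseteq\M$, then $F$ also has positive degree in $u$.}
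\smallskip

Indeed, some $F(\,\cdot\,,u^*)$ is nonzero on $\Lambda$, and it vanishes on the hypersurface. An equation that does not involve $u$ vanishes on all of $\M$.

(a) Let $\gamma$ be the table on $X_1,X_2$ with $\gamma_{jj}=1$ and $\gamma_{j,j+1}=-1$ for $j\in[\delta]$, with indices modulo $\delta$, and with zeros elsewhere. Its support is a cycle of length $2\delta$ in a complete bipartite graph. So $\gamma$ is a circuit of degree $\delta$ for the row and column sums. By Wolk's theorem, after renumbering the variables one of three cases occurs.

\emph{Case 1: $\Delta$ has a minimal nonface $[r]$ with $r\ge3$.} Put
\[
g_s=\gamma_{s_1s_2}\,(-1)^{s_3+\dots+s_r}\quad\text{if } s_3,\dots,s_r\in\{1,2\}\text{ and }s_v=1\text{ for }v>r,
\]
and $g_s=0$ otherwise. Summing $g$ over any one of $s_1,\dots,s_r$ gives zero, and every face omits one of these variables. So $Ag=0$.

Let $g'\in\ker A$ be supported in the support of $g$. The margins on $[r]\setminus\{i\}$ for $i\ge3$ force $g'$ to have the same form as $g$, with some table $\gamma'$ in place of $\gamma$. The margins on $[r]\setminus\{1\}$ and $[r]\setminus\{2\}$ force $\gamma'$ to be a multiple of $\gamma$. Thus $g$ is a circuit of $A$ of degree $2^{r-2}\delta$.

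\emph{Case 2: $\M$ is graphical and the graph has an induced cycle $1,2,\dots,r$ with $r\ge4$.} Put
\[
g_s=\gamma_{s_1s_2}\,(-1)^{s_3}\quad\text{if } s_3=\dots=s_r\in\{1,2\}\text{ and }s_v=1\text{ for }v>r,
\]
and $g_s=0$ otherwise. A face either omits $1$ or $2$, or omits all of $3,\dots,r$. So $Ag=0$. For $g'\in\ker A$ supported in the support of $g$, the margin on $\{1,2\}$ forces $g'$ to have the same form with some table $\gamma'$. The margins on $\{2,3\}$ and $\{r,1\}$ force $\gamma'$ to be a multiple of $\gamma$. Thus $g$ is a circuit of $A$ of degree $2\delta$.

In both cases, let $\Lambda$ be the coordinate subspace given by the support $Z$ of $g$, and let $u^*=g$. Since $Au^*=0$, the fiber of $\LL_\M$ over $u^*$ is $\M$ by Lemma \ref{lem:rees}(b). The indicator function of $Z$ is a product of functions on faces. So $\M\cap\Lambda$ contains the points $(\theta^{A_s})_{s\in Z}$, and hence an irreducible hypersurface of $\Lambda$ of degree at least $2\delta$. It is not all of $\Lambda$, because $p^{g^+}-p^{g^-}\in I_\M$. Now $(\ast)$ applies, and $2\delta\ge\delta+1$.

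\emph{Case 3: $\M$ is graphical, and the graph is chordal with an induced path $1',1,2,2'$.} We apply Lemma \ref{lem:fiber} below with $r=2$, $U=\{1,2\}$ and the circuit $\gamma$. Condition (i) holds because $U$ is complete. Condition (ii) holds because a complete set containing $U$ contains neither $1'$ nor $2'$. This gives the bound $\delta+1$.

(b) Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the unit vectors of $\mathbb Z^3$. Label the $3d-1$ levels of $X_0$ by the triples
\[
(1,1,1),\qquad(j,j,j)+\varepsilon_k\quad(1\le j\le d-1,\ 1\le k\le3),\qquad(d,d,d).
\]
Let $U=\{0,1,2,3\}$, and let $Z\subseteq\X_U$ consist of the states $(\tau,\tau_1,\tau_2,\tau_3)$, where $\tau$ is one of these triples.

Consider a table on $Z$. Call its values on the three kinds of triples $\omega_0$, $\omega_{j,k}$ and $\omega_d$, and put $\omega_{0,k}=\omega_0$. Its one-way margins on $X_1,X_2,X_3$ vanish exactly when, for all $k$,
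\[
\omega_{j-1,k}+\sum_{l\ne k}\omega_{j,l}=0\quad(1\le j\le d-1),\qquad\omega_{d-1,k}+\omega_d=0 .
\]
For each $j$, the first three equations determine $\omega_{j,1},\omega_{j,2},\omega_{j,3}$ from the preceding values. So up to scale the only solution is
\[
\omega_0=(-2)^{d-1},\qquad\omega_{j,k}=(-2)^{d-1-j},\qquad\omega_d=-1 .
\]
This is a circuit of degree $\frac12\big(2^{d-1}+3(2^{d-1}-1)+1\big)=2^d-1$.

A table on $Z$ is a function of $s_0$ times indicator functions on the edges $\{0,i\}$, so condition (i) of Lemma \ref{lem:fiber} holds. A complete set that contains $0$ contains no $i'$ and separates the points of $Z$. Any other complete set lies in some $\{i,i'\}$. So (ii) holds as well, and the lemma gives the bound $2^d$.
\end{proof}

\begin{lemma}\label{lem:fiber}
Let $\M$ be the graphical model of a chordal graph, and let $U$ be a set of vertices containing $1,\dots,r$. Let $1',\dots,r'$ be vertices outside $U$ such that $i$ is the only neighbor of $i'$ in $U^*=U\cup\{1',\dots,r'\}$. Let $\gamma$ be a table on $\X_U$, with support $Z$, that is a circuit of degree $D$ for the one-way margins on $X_1,\dots,X_r$. Assume that:
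\begin{enumerate}
\item[(i)] every table on $\X_U$ supported in $Z$ is a product of functions on complete subsets of $U$;
\item[(ii)] for every complete set $C$, either $C\cap U\subseteq\{i\}$ for some $i\le r$, or $C$ contains no $i'$ and restriction to $C\cap U$ is injective on $Z$.
\end{enumerate}
Then every system of equations for $\LL_\M$ contains a polynomial of total degree at least $D+1$.
\end{lemma}

\begin{proof}
We verify the hypotheses of $(\ast)$. Let $\chi(s)=\prod_{v\notin U^*}\ind(s_v=1)$. Put $\eta(1)=-1$, $\eta(2)=1$, and $\eta(k)=0$ for $k>2$. Let $\Lambda$ be the linear space of the tables
\[
s\longmapsto q_{s_U}\,\chi(s)\prod_{i=1}^r\eta(s_{i'}),\qquad q\text{ supported in }Z .
\]
By (i), $\Lambda\subseteq\M$. For $\sigma\in Z$, let $s(\sigma)$ be the state that equals $\sigma$ on $U$, equals $2$ at each $i'$, and equals $1$ elsewhere. Then $p_{s(\sigma)}=q_\sigma$ on $\Lambda$.

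Choose nonzero constants $a_{ij}$. For $\lambda\in\CC$, define a table in $\cM$ by
\[
p(\lambda)_s=\gamma_{s_U}\,\chi(s)\prod_{i=1}^r\Big(\ind(s_{i'}=1)+\lambda\,a_{is_i}\,\eta(s_{i'})\Big),
\]
and put $u^*=p(0)$. The $i$th factor sums to one over $s_{i'}$. So the margin of $p(\lambda)$ on $U$ is $\gamma$. Its margin on $\{i,i'\}$ is zero, because the one-way margin of $\gamma$ on $X_i$ is zero.

Every complete set meets $U^*$ inside $U$ or inside some $\{i,i'\}$, and the variables outside $U^*$ are constant on the support of $p(\lambda)$. Hence $Ap(\lambda)=Au^*$ for all $\lambda$, and $(p(\lambda),u^*)\in\LL_\M$ by Lemma \ref{lem:rees}(b). As $\lambda\to\infty$, the table $\lambda^{-r}p(\lambda)$ tends to the point of $\Lambda$ with
\[
q_\sigma=\gamma_\sigma\prod_{i=1}^ra_{i\sigma_i}.
\]
These points are dense in an irreducible hypersurface of $\Lambda$ of degree $D$. So this hypersurface lies in the fiber over $u^*$.

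It remains to show that the fiber does not contain $\Lambda$. Substitute \eqref{eq:mle} into $\prod_{\sigma\in Z}p_{s(\sigma)}^{\gamma_\sigma}$. If $C\cap U\subseteq\{i\}$, then $p_C(s(\sigma))$ depends only on $\sigma_i$, so $\prod_\sigma p_C(s(\sigma))^{\gamma_\sigma}=1$. Therefore, on $\cM$,
\[
\prod_{\sigma\in Z}p_{s(\sigma)}^{\gamma_\sigma}=\frac{N_1(p)}{N_2(p)},
\]
where $N_1$ and $N_2$ are products of margins $p_C(s(\sigma))$ with $C$ of the second kind in (ii). They have equal degree, since $\sum_\sigma\gamma_\sigma=0$. It follows that
\[
F=N_2(u)\prod_\sigma p_{s(\sigma)}^{\gamma^+_\sigma}-N_1(u)\prod_\sigma p_{s(\sigma)}^{\gamma^-_\sigma}
\]
lies in $K$. For $C$ of the second kind, $u^*_C(s(\sigma))=\gamma_\sigma\ne0$. So $F(\,\cdot\,,u^*)$ restricts to a nonzero binomial on $\Lambda$.
\end{proof}

\begin{corollary}\label{cor:classification}
For a hierarchical model $\M$ in which every variable has at least two levels, the following are equivalent:
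\begin{enumerate}
\item[(a)] $\M$ is the graphical model of a graph with no induced path or cycle on four vertices;
\item[(b)] $\CC[p,u]/I(\LL_\M)$ is Koszul;
\item[(c)] $I(\LL_\M)$ is generated by quadrics;
\item[(d)] $\LL_\M$ has a system of equations of total degree at most two.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:forest}, (a) implies (b) and (c). Each of (b) and (c) implies (d). By Theorem \ref{thm:lower}(a), (d) implies (a).
\end{proof}

\section{Applications and Examples}\label{sec:examples}

We first use Theorem \ref{thm:toric} to carry out by hand, and then to extend, two saturations computed in \cite{BCF}. The last example concerns the limits of Theorem \ref{thm:forest}.

\begin{example}
For the Hardy--Weinberg curve $V(p_1^2-4p_0p_2)$, take $x_0=2p_0+p_1$, $x_1=p_1+2p_2$ and $y=p_1$. Its equation becomes $g=(x_0+x_1)y-x_0x_1$, which has order one. By Theorem \ref{thm:toric}, the reduced Gr\"obner basis of the likelihood ideal is
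\[
x_0z_1-x_1z_0,\qquad(x_0+x_1)y-x_0x_1,\qquad(z_0+z_1)y-z_0x_1,
\]
where $z_0=2u_0+u_1$ and $z_1=u_1+2u_2$.
\end{example}

\begin{example}
Consider the no $m$-way interaction model on $m\ge2$ binary variables, whose complex consists of all proper subsets of $[m]$. Let $\alpha_1,\dots,\alpha_N$ be the states with even coordinate sum and $\beta_1,\dots,\beta_N$ those with odd coordinate sum, where $N=2^{m-1}$. The kernel of $A$ is spanned by the table that is $1$ on the $\alpha_i$ and $-1$ on the $\beta_i$. So $I_\M$ is generated by $g=\prod_ip_{\alpha_i}-\prod_ip_{\beta_i}$. Since $N$ is even, $g$ vanishes at this table. Its gradient does not, so $\ord(g)=1$. Put
\[
h=\sum_{i=1}^N(-1)^{i-1}(u_{\alpha_i}+u_{\beta_i})\prod_{j<i}p_{\beta_j}\prod_{j>i}p_{\alpha_j}.
\]
The forms $u_{\alpha_i}+u_{\beta_i}$ vanish on $\ker A$, so $h\in T$. The sum $\pi(h)$ telescopes to $g$. Sorting the terms of $h$ therefore gives $h\equiv g^{[1]}$ modulo $I_2(AM)$, and
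\[
I(\LL_\M)=I_2(AM)+\langle g,h\rangle .
\]
For $m=3$, this accounts for the one extra quartic found in \cite[\S4]{BCF}.
\end{example}

\begin{example}\label{ex:star}
Let $\Phi$ have root $0$ and leaves $1,2,3$, with all variables binary. This is a naive Bayes model with observed class. For $j\in\{1,2\}$ and $S\subseteq\{1,2,3\}$, let $q_{j,S}$ be the sum of the $p_s$ with $s_0=j$ and with $s_i=2$ for all $i\in S$. These forms are coordinates on $\PP^{15}_p$, and the model is parametrized by $q_{j,S}=b_j\prod_{i\in S}a_{ji}$. The space $V$ is spanned by the $q_{j,S}$ with $|S|\le1$. So $\RR$ is generated by distinct squarefree monomials in $a$, $b$ and $t$.

Let $\mu=\prod_{j}b_j^2a_{j1}a_{j2}a_{j3}\in R$. Then
\[
\mu^2=\prod_{j}q_{j,\{1\}}\,q_{j,\{2\}}\,q_{j,\{3\}}\,q_{j,\{1,2,3\}}\in J^6 .
\]
On the other hand $\mu\notin J^3$. Indeed, a factorization of $\mu$ has two factors $q_{j,S}$ for each $j$, and at most one of the two can have $|S|\le1$. So $\mu t^3$ is integral over $\RR$ and does not lie in $\RR$. Thus $\RR$ is Koszul and Cohen--Macaulay, by Theorem \ref{thm:forest}, but it is not normal.

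In these coordinates $K$ is a toric ideal, and both terms of each of its quadratic binomials are squarefree. A squarefree initial ideal would force normality \cite[Proposition 13.15]{Stu}. Hence $K$ has no quadratic Gr\"obner basis in these coordinates, for any term order. We do not know whether it has one in other coordinates.
\end{example}

\end{document}
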